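# Optimal Provable Robustness for Multi-bit Green-List Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-bit watermark lets a provider trace text from a large language model (LLM) to the account that requested it. Qu et al. gave a segment-based watermark and a per-paragraph bound on the number of edits it tolerates. Their analysis models the edits as random, and their design trades accuracy for extraction speed.

In this work, we determine the best possible bound against worst-case edits by an attacker who knows its own green lists, and we attain it efficiently. For a paragraph of length $T$ with $g$ green and $r$ red entries, we give an explicit number $\Lambda(g,r,\eta)$ of bits that survive $\eta$ edits. Our extractor recovers $\Lambda-\varepsilon T$ bits in time $O_\varepsilon(T^2)$ with exponentially small error, and we prove a matching converse. There are two versions: one is optimal among schemes seeded by the previous token, and one is optimal among all schemes with half-vocabulary green lists. On an all-green paragraph, they tolerate every edit rate below $2/7$ and $1/2$, respectively. Counting green bigrams loses its signal at rate $1/4$.

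## 1 Introduction

Content source tracing embeds a user ID into generated text and later extracts it from a suspicious copy. A user who misuses the text has every reason to edit it first. The provider therefore needs to know how long an ID survives a given number of insertions, deletions and substitutions.

**Limitations of existing guarantees.** Qu et al. [1] encode the ID into $n$ segments with a code correcting $t$ errors. Their main theorem bounds the failure probability after $\eta$ edits by
$$1-\sum_{i=0}^{t}p_i^{(n)}(2\eta,2\eta,\mathbf c,\mathbf d).$$
Here $\mathbf c,\mathbf d$ are the per-segment token and green counts, and $p_i^{(n)}$ is the probability of $i$ wrong segments after $2\eta$ bigrams are removed and $2\eta$ are added.

The proof takes the removed bigrams to be uniformly random and the added ones to have independent fair colors. An account holder can violate both conditions, since its green lists can be recovered from next-token probabilities [2]. The theorem also has no converse, so it does not say how much robustness is given up for fast extraction.

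**Our work.** We remove the randomness assumption on the edits and find the optimal bound. Our contributions are as follows.

- **Worst-case robustness with efficient extraction.** We recover $\Lambda-\varepsilon T$ bits in quadratic time, without knowing the model, the number of red tokens or the edit budget (Theorem 4.1). For short messages, an enumerating variant loses only $\log(T/\alpha)$ bits at error $\alpha$ (Theorem 4.2).
- **Optimality.** No choice of code, segment assignment or extractor does essentially better, even with unlimited time (Theorem 4.3).
- **Multiple accounts.** The guarantee extends to coalitions, who also cannot frame an outsider (Corollary 4.4).

## 2 Background and Related Work

### 2.1 Zero-bit watermarking

Kirchenbauer et al. [3] add a bias $\delta$ to the logits of a green list seeded by the previous token. Zhao et al. [4] use one fixed list, which halves the effect of an edit. Worst-case certificates such as [4, 5] bound the change in the green count per edit. We use the generators of [3, 4], refreshing their lists at regular intervals. Ignoring repeated grams follows [3, 6].

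### 2.2 Multi-bit watermarking

**Limitations of enumeration.** The extractors of [6, 7] score all $2^b$ messages of $b$ bits, so their cost is exponential in the payload.

**Limitations of later guarantees.** The recovery theorem of UniCoMark [8] treats attacked tokens as fair noise and assumes exact minimization of its decoding metric. ArcMark [9] derives a Shannon capacity for distortion-free embedding, and CertMark [10] certifies the decoded message. To our knowledge, none of these determines the payload that survives worst-case edits.

**Differences from pseudorandom codes.** Pseudorandom codes provide undetectability, which we do not claim. The watermark of Christ et al. [11] tolerates edit rate $\tilde O(a^7)$ at entropy rate $a$, under a new conjecture. Huang et al. [12] approach the Singleton bound over polynomial-size alphabets, for codes whose symbols the encoder chooses freely. Our encoder can only bias half of the vocabulary.

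**Borrowed techniques.** Secret interleaving against adversarial errors is due to Lipton [13]. Hidden control blocks appear in Guruswami and Smith [14] and, for edits, in [12]. Synchronizing against a known sequence goes back at least to Davey and MacKay [15], and is used for text watermarks in [16]. Our new ingredients are a run-based score with a matching attack, and an alignment procedure that preserves this score under worst-case edits.

### 2.3 Background on error-correction codes

We use the following standard consequence of concatenating Reed–Solomon codes with Gilbert–Varshamov inner codes [17].

**Fact 2.1.** For every $0<\varepsilon\le 1/2$ there is $\tau\in(0,\varepsilon]$, with $1/\tau\le\mathrm{poly}(1/\varepsilon)$, such that the following holds for all large $n$. A binary code of length $n$ and dimension $\kappa\ge(1-\varepsilon)n$ can be constructed in polynomial time. It can be encoded, and decoded from $\tau n$ errors, in time $O(n^2)$.

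## 3 Problem Formulation

### 3.1 Problem definition

Logarithms are binary, $H$ is the binary entropy, and $D$ is edit distance. The vocabulary $V$ has even size.

Fix $h\in\{1,2\}$. A text with $T$ *positions* is a token sequence $S=(S_{2-h},\dots,S_T)$. Position $i$ holds the *gram* $(S_{i-h+1},\dots,S_i)$, whose first $h-1$ tokens are its *context*. The setting of [1] is $h=2$.

A *coloring* gives each context a green list of $|V|/2$ tokens. A gram is green if its last token is in the list of its context, and red otherwise. A *random coloring* has independent uniform lists.

Positions are divided into *epochs* of $B$ consecutive positions. Epoch $e$ is generated with a coloring $\chi_e$ that depends on the key and the message $K\in\{0,1\}^b$.

**Definition 3.1 (Counts).** Let $g_e$ and $r_e$ be the numbers of distinct green and distinct red grams in epoch $e$. The *counts* of $S$ are $g=\sum_e g_e$ and $r=\sum_e r_e$.

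### 3.2 Design goals

**Robustness.** We model the keyed hash as a random oracle. The attacker knows the LLM, $K$, and all the colorings $\chi=(\chi_e)_e$ of its account. It chooses the prompt and the edits with unlimited computation, but has no other access to the hash or the extractor. We therefore bound
$$\Pr[\mathsf{Extraction}(S')\ne K\mid\chi]$$
for every value of $\chi$, every $S$, and every $S'$ with $D(S,S')\le\eta$. As in [1], the bound depends on the paragraph only through its counts.

**Efficiency.** Extraction should take polynomial time even when $b$ is proportional to $T$.

**Optimality.** We compare against two classes, both with arbitrary extractors.

**Definition 3.2.** In a *green-list scheme*, the list at step $i$ is any set of $|V|/2$ tokens determined by the key, the message and the text generated so far.

In a *previous-token scheme*, this list is $\Gamma_{K,i,u}$, where $u$ is the previous token. For fixed $K$, each list is uniformly distributed, and the families $(\Gamma_{K,i,u})_i$ for different $u$ are independent. Dependence across positions and messages is unrestricted.

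The scheme of [1] and our scheme with $h=2$ are previous-token schemes.

## 4 Methodology

### 4.1 Design insights

**Insights from previous works.** One substitution can turn two green bigrams red, but those two bigrams are adjacent. Counting ignores this constraint. Assigning segments by the previous token, as in [1], also sends the two bigrams to unrelated segments.

**Key ideas of our design.** Our score records how many edits are needed to explain the red entries. To keep neighboring entries together, we assign whole epochs to segments. The assignment is secret, so the attacker cannot concentrate on one segment.

Insertions and deletions move the epochs. We locate them using a small secret set of *pilot* epochs. The attacker may plant a false alignment, but it cannot tell pilots from other epochs. Hence any alignment that scores well on the pilots also scores well on the payload, and the extractor never needs the true one.

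### 4.2 Design details of multi-bit watermarking

**Score.** Let $L_1,L_2,\dots$ be independent with $\Pr[L_i=x]=2^{-x-1}$ for integers $x\ge0$. These are the lengths of the red runs before successive greens in a fair color sequence. Define
$$J(G,w,k)=-\log\Pr\Big[\sum_{i\le G}L_i\le w,\ \ \sum_{i\le G}\lceil L_i/h\rceil\le k\Big],\tag{1}$$
with $J=0$ if $G\le0$.

Given an interval $I$ of positions and a coloring $\psi$, list the colors of the distinct grams of $I$ in order of first occurrence. Suppose this *pattern* has $G$ green and $w$ red entries. Let $k$ be the least number of blocks, each of at most $h$ consecutive entries, that cover its red entries. Since $h\le2$, $k$ is the sum of $\lceil x/h\rceil$ over the lengths $x$ of the maximal red runs. Set
$$\mathrm{sc}(I,\psi)=J(G,w,k).$$

**Parameters.** Given $0<\varepsilon\le1/2$, take $\tau$ from Fact 2.1 and put $W=\lceil75/(\varepsilon\tau)^2\rceil$. Let $B$ be the least positive integer such that
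$$q:=\log(2^{11}WB^4)\quad\text{satisfies}\quad q+2\le\varepsilon B.$$
A *frame* consists of $W$ consecutive epochs, or $\ell=WB$ positions. Put $n=\lceil T/\ell\rceil$ and $m=\lceil b/\kappa\rceil$, where $b\le T$. Then $m\le2\ell+1$.

For each epoch $e\le nW$, the hash supplies the following objects, all mutually independent:

- a label $\sigma(e)$, equal to $0$ with probability $\tau$ and otherwise uniform in $\{1,\dots,n\}$;
- a random coloring $\chi_{e,j}$ for each $j\in\{0,1\}^m$.

Epochs with label $0$ are the pilots.

**Design of the Embedding function.**

*Step I.* Pad $K$ to $m$ rows of $\kappa$ bits and encode each row using Fact 2.1. The columns are the segments $E[1],\dots,E[n]$. Put $E[0]=0^m$.

*Step II.* Generate epoch $e$ with $\chi_e=\chi_{e,E[\sigma(e)]}$, adding $\delta$ to the green logits.

**Design of the Extraction function.** For $0\le a<2n$, let $U_a$ be the set of positions of $S'$ in $(a\ell,(a+6)\ell]$. An *alignment* is a nondecreasing sequence $A=(a_1,\dots,a_n)$ in $\{0,\dots,2n-1\}$. For an epoch $e$ in frame $f$, define
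$$X(e,j,A)=\Big\lfloor\max_{I\subseteq U_{a_f},\ |I|\le5B}\mathrm{sc}(I,\chi_{e,j})\Big\rfloor,$$
where $I$ ranges over intervals, including the empty one.

*Step I.* Find an alignment $\hat A$ maximizing $\sum_{\sigma(e)=0}X(e,0^m,A)$.

*Step II.* For each $p\ge1$, choose $E'[p]=j$ maximizing $\sum_{\sigma(e)=p}X(e,j,\hat A)$.

*Step III.* Decode the $m$ rows of $E'$ and output the message.

Ties are broken by a fixed rule.

**Short-message variant.** Use a single epoch, so $B=T$, and an independent random coloring for each message. Output the message whose coloring gives the whole of $S'$ the highest score.

### 4.3 Theoretical robustness analysis

**Definition 4.1.** The *surviving payload* is
$$\Lambda_h(g,r,\eta)=J(g-h\eta,\ r+h\eta,\ r+\eta).$$

Our main theorem is the following.

**Theorem 4.1.** Let $|V|\ge32B$, and let $T$ be sufficiently large in terms of $\varepsilon$. Fix any $K$ and $\chi$, any paragraph $S$ with at most $T$ positions and counts $(g,r)$, and any $S'$ with $D(S,S')\le\eta$. If
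$$b\le\Lambda_h(g,r,\eta)-10\varepsilon T,$$
then
$$\Pr[\mathsf{Extraction}(S')\ne K\mid\chi]\le2^{-T/\ell}.$$
Extraction uses $\mathrm{poly}(1/\varepsilon)\,T^2+2^{\mathrm{poly}(1/\varepsilon)}\,T$ word operations and color lookups.

**Theorem 4.2.** Let $T\ge8$ and $|V|\ge32T$. For all $K,\chi,S,S'$ as above, the short-message variant satisfies
$$\Pr[\mathsf{Extraction}(S')\ne K\mid\chi]\le T\,2^{\,b-\Lambda_h(g,r,\eta)}.$$

The next theorem shows that $\Lambda_h$ cannot be improved.

**Theorem 4.3.** Let $g+r=T$, $h\eta\le g$ and $1\le B\le|V|/32$. Consider any green-list scheme if $h=1$, or any previous-token scheme if $h=2$. For uniform $K$, an attacker who knows the lists of $K$ can produce $S'$ such that
$$\Pr[\mathsf{Extraction}(S')=K]\le(\eta+1)\,2^{\Lambda_h(g,r,\eta)-b+4TB/|V|}.$$
Except with probability $T|V|^2e^{-|V|/32}$, the attacker also produces a paragraph $S$ with $D(S,S')\le\eta$. It has $T$ positions, at most $r$ of them red, and no token repeated within distance $B$.

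Such an $S$ is a legitimate output, because a model that copies its prompt can generate any paragraph. The proofs are in Appendices A and B.

**How closely the bounds match.** Theorems 4.1 and 4.3 agree to within $O(\varepsilon T)$ bits once $|V|\ge C(B/\varepsilon+\log T)$, for a suitable absolute constant $C$. At error $\alpha\le1/2$, Theorems 4.2 and 4.3 agree to within $O(\log(T/\alpha)+T^2/|V|)$ bits.

**Robust bound.** The robust bound of a paragraph is the largest $\eta$ with $\Lambda_h\ge b+10\varepsilon T$. For the short-message variant, the condition is $\Lambda_h\ge b+\log(T/\alpha)$.

To interpret it, put $r=\theta T$, $g=(1-\theta)T$ and $\eta=\rho T$. For $\theta+\rho\le1/2$,
$$\Lambda_1=-\log\Pr[\mathrm{Bin}(T,\tfrac12)\le r+\eta]=T\big(1-H(\theta+\rho)\big)+O(\log T).$$
For $h=2$, we have $\mathbb E L_i=1$ and $\mathbb E\lceil L_i/2\rceil=2/3$. By the Chernoff bound, $\Lambda_2$ is linear in $T$ whenever
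$$\rho<\max\Big\{\frac{1-2\theta}{4},\ \frac{2-5\theta}{7}\Big\}.$$
Above this threshold, $\Lambda_2\to0$ by the law of large numbers. The first term is what counting alone certifies. The second is strictly larger for $\theta<1/6$.

### 4.4 Security analysis

Batorski et al. [2] use several accounts to steer existing schemes, including [1], to an innocent ID. In our scheme, two accounts could also locate the pilots by comparing their lists. Independent copies and a standard authentication tag address both problems.

Take $R$ independent copies of our scheme for $(b+\lambda)$-bit messages. Take also independent secret random functions $\mathsf{copy}(K)\in\{1,\dots,R\}$ and $\mathsf{tag}(K)\in\{0,1\}^\lambda$. Account $K$ embeds $(K,\mathsf{tag}(K))$ using copy $\mathsf{copy}(K)$. The extractor runs all $R$ copies and reports each decoded ID whose tag is correct.

**Corollary 4.4.** Suppose a fixed coalition of $c$ accounts knows all its colorings and outputs $S'$.

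1. An ID outside the coalition is reported with probability at most $R2^{-\lambda}$, regardless of the number of edits.
2. Suppose the coalition forms $S'$ by making at most $\eta$ edits to a paragraph of a member $K$, with $\Lambda_h\ge b+\lambda+10\varepsilon T$. Then $K$ is reported except with probability $c^2/(2R)+2^{-T/\ell}$.

*Proof.* The text and the $R$ decoded pairs are independent of the tags outside the coalition. A union bound gives the first claim.

Except with probability $\binom c2/R$, all members use different copies. In that case, the other members' colorings give no information about the copy used by $K$, and Theorem 4.1 applies. ∎

## 5 Numerical Results

We evaluate Theorem 4.2 at the default parameters of [1]: $T=200$, $b=20$ and $\alpha=10^{-3}$. It suffices that $\Lambda_h\ge37.61$.

Since $\mathbb E\,3^{-\lceil L_i/2\rceil}=7/11$, Markov's inequality gives
$$\Lambda_2\ge(g-2\eta)\log\tfrac{11}{7}-(r+\eta)\log3.$$
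When $g+r=200$ and $r+\eta\le50$, we also have $\Lambda_1\ge200(1-H(1/4))>37.7$. These estimates certify the following numbers of worst-case edits.

| Counts $(g,r)$ | $(200,0)$ | $(195,5)$ | $(190,10)$ | $(180,20)$ |
|---|---|---|---|---|
| $h=2$ | 32 | 28 | 24 | 16 |
| $h=1$ | 50 | 45 | 40 | 30 |

Qu et al. report an average bound of 17 under their random-edit analysis. That figure is measured on generated text, whereas ours are calculated from the stated counts. We ran no LLM experiments. Repeated grams reduce the counts, especially for $h=1$.

## 6 Conclusion

We determined how many bits a green-list watermark can guarantee under worst-case edits, both with and without previous-token seeding. Quadratic-time extraction attains this payload to first order, so asymptotically no robustness has to be traded for speed. The constants in Theorem 4.1 are large, and at paragraph length only the short-message variant is practical. Reducing these constants, and handling attackers who can query the extractor, remain open.

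## References

[1] W. Qu et al. Provably robust multi-bit watermarking for AI-generated text. arXiv:2401.16820.

[2] P. Batorski, P. Spurek, P. Swoboda. Pin it on anyone: Certified targeted displacement of multi-bit LLM watermarks without the key. arXiv:2610.18359.

[3] J. Kirchenbauer et al. A watermark for large language models. ICML 2023.

[4] X. Zhao et al. Provable robust watermarking for AI-generated text. arXiv:2306.17439.

[5] Y. Wu et al. A resilient and accessible distribution-preserving watermark for large language models. arXiv:2310.07710.

[6] P. Fernandez et al. Three bricks to consolidate watermarks for large language models. WIFS 2023.

[7] L. Wang et al. Towards codable watermarking for injecting multi-bits information to LLMs. arXiv:2307.15992.

[8] Y. Zhao, Y. Jia, B. Wang. UniCoMark: Unbiased and robust multi-bit LLM watermarking via co-design of error-resilient recovery and sampling. arXiv:2612.48677.

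[9] A. Gilani et al. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.

[10] P. Batorski, P. Spurek, P. Swoboda. CertMark: Distortion-free multi-bit watermarking with certified decoding. arXiv:2609.33332.

[11] M. Christ, N. Golowich, S. Gunn, A. Moitra, D. Wichs. Improved pseudorandom codes from permuted puzzles. arXiv:2512.08918.

[12] S. Huang, X. Li, S. Mao, Z. Zhou. High-rate public-key pseudorandom codes for edit errors. arXiv:2605.19402.

[13] R. Lipton. A new approach to information theory. STACS 1994.

[14] V. Guruswami, A. Smith. Optimal-rate code constructions for computationally simple channels. arXiv:1004.4017.

[15] M. Davey, D. MacKay. Reliable communication over channels with insertions, deletions, and substitutions. IEEE Trans. Inf. Theory, 2001.

[16] R. Kuditipudi et al. Robust distortion-free watermarks for language models. arXiv:2307.15593.

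[17] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

## Appendix A. Proof of Robustness Theorems 4.1 and 4.2

**Proof sketch.** Wrong colorings rarely score well (Lemma A.1). After any $\eta$ edits, the scores of the true colorings sum to at least $\Lambda_h$ (Lemma A.2). There are few alignments compared with the number of epochs, so the secret labels divide the score evenly for all alignments at once. Most segments are then decoded correctly, and the code repairs the rest.

### A.1 Properties of the score

**Lemma A.1.**

(a) On nonnegative integer triples, $0\le J(G,w,k)\le G$. The function $J$ is nondecreasing in $G$, nonincreasing in $w$ and $k$, and subadditive.

(b) If $w,k\ge2G$, then $J(G,w,k)\le1$.

(c) Let $I$ be a fixed interval of at most $M\le|V|/2$ positions of a fixed text, and let $\psi$ be a random coloring. Then
$$\mathbb E\,2^{\mathrm{sc}(I,\psi)}\le e^{M/|V|}(M+1)^2,\qquad \Pr[\mathrm{sc}(I,\psi)\ge x]\le e^{M/|V|}\,C_h\,2^{-x},$$
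where $C_1=1$ and $C_2=(M+3)/2$.

*Proof.* (a) The event in (1) holds when all $L_i=0$, which has probability $2^{-G}$. Monotonicity is immediate. The events for two triples, placed on disjoint sets of variables, are independent and together imply the event for their sum. This gives subadditivity.

(b) Markov's inequality gives $\Pr[\sum_{i\le G}L_i\le2G]\ge1/2$, and $\lceil L_i/h\rceil\le L_i$.

(c) First suppose that the pattern consists of $N\le M$ independent fair colors. Extend it to an infinite fair sequence with red runs $L_1,L_2,\dots$. If the pattern has at most $w$ reds, it contains the runs $L_1,\dots,L_{N-w}$ in full. Therefore
$$\Pr[\text{at most }w\text{ reds and cover number at most }k]\le2^{-J(N-w,w,k)}.\tag{2}$$
Each of the at most $(N+1)^2$ values of $(w,k)$ thus contributes at most $1$ to the expectation.

For the tail with $h=2$, the cover number takes at most $\lceil N/2\rceil+1\le C_2$ values. For each value $k$, apply (2) with the largest $w$, if any, for which $J(N-w,w,k)\ge x$. For $h=1$ we have $k=w$, so one application suffices.

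Now consider a random coloring. Any prescribed colors of $t\le|V|/2$ distinct grams with a common context have probability at most
$$\prod_{i=0}^{t-1}\frac{|V|/2-\lfloor i/2\rfloor}{|V|-i}\le2^{-t}\Big(1+\frac2{|V|}\Big)^{t/2}\le2^{-t}e^{t/|V|}.$$
Here we used that the numerator is largest when the colors are balanced. Different contexts are independent. Hence every pattern is at most $e^{M/|V|}$ times as likely as in the fair case. ∎

### A.2 The effect of edits

**Lemma A.2.** If $D(S,S')\le\eta$, the positions of $S'$ can be partitioned into consecutive, possibly empty, intervals $I_1,I_2,\dots$, one per epoch, with the following property. There are integers $\eta_e\ge0$ and $0\le G_e\le B$ such that $\mathbf v_e=(G_e,\ r_e+h\eta_e,\ r_e+\eta_e)$ satisfies
$$|I_e|\le B+h\eta_e,\qquad \mathrm{sc}(I_e,\chi_e)\ge J(\mathbf v_e),\qquad J\Big(\sum_e\mathbf v_e\Big)\ge\Lambda_h(g,r,\eta).$$

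*Proof.* Fix an optimal edit script. Call a position of $S'$ *inherited* if its tokens are unedited copies of $h$ consecutive tokens of $S$.

Every other position contains an inserted or substituted token, or straddles a deletion. These positions are therefore covered by at most $\eta$ *patches*, each consisting of at most $h$ consecutive non-inherited positions. By the same argument with the texts exchanged, at most $h\eta$ positions of $S$ have no inherited copy.

Assign each inherited position to the epoch of its origin. Assign every other position to the epoch of the nearest inherited position on its left, or to epoch 1 if there is none. This defines the intervals $I_e$, and no patch is split between them.

Let $\eta_e$ count the nonempty patches in $I_e$. Let $G_e$ count the distinct green grams at inherited positions of $I_e$. Then
$$|I_e|\le B+h\eta_e,\qquad \sum_e\eta_e\le\eta,\qquad \sum_e G_e\ge g-h\eta.$$
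This proves the first claim and, by monotonicity, the third.

The pattern of $I_e$ has at least $G_e$ green entries. At most $r_e$ of its red entries first occur at inherited positions. The others first occur in patches, and each patch contributes at most $h$ entries, which are consecutive in the pattern. The pattern thus has at most $r_e+h\eta_e$ reds and cover number at most $r_e+\eta_e$. Monotonicity gives the second claim. ∎

From now on write $\Lambda=\Lambda_h(g,r,\eta)$, so that $\Lambda\le T$. Both theorems are trivial when $\Lambda=0$. We may therefore assume $h\eta<g\le T$.

### A.3 Proof of Theorem 4.2

There is one epoch, so the true message scores at least $\Lambda$ by Lemma A.2. Given $\chi$, every other message has a random coloring.

The text $S'$ has $M\le(1+1/h)T$ positions. For $T\ge8$ and $|V|\ge32T$, we have $e^{M/|V|}C_h\le T$ for both values of $h$. Lemma A.1(c) and a union bound over the wrong messages finish the proof. ∎

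### A.4 Proof of Theorem 4.1

Round $T$ up to $n\ell$. For $T\ge9\ell$, the hypothesis implies $\Lambda\ge b+9\varepsilon T$ for the rounded value. It suffices to prove that the error is at most $2^{-n}$.

For every value of $\sigma$, the colorings $\chi_e$ are independent and random. Hence $\chi$ is independent of $\sigma$. Given both, the unused colorings $\chi_{e,j}$, with $j\ne E[\sigma(e)]$, are still independent and random.

Fix $\chi$, $S$ and $S'$. Let $Y(e,A)$ be defined as $X(e,j,A)$, but with $\chi_e$ in place of $\chi_{e,j}$. Put
$$Z(e,A)=Y(e,A)-q,\qquad Z(A)=\sum_e Z(e,A).$$
These numbers do not depend on $\sigma$, and $|Z(e,A)|\le5B$.

**Step 1: a good alignment exists.** Take the intervals of Lemma A.2. Let $x_f$ be the number of positions assigned to frames before $f$, and put $a_f=\lfloor x_f/\ell\rfloor$. Since $S'$ has fewer than $2T$ positions, $A^*=(a_f)_f$ is an alignment. We claim that every frame $f$ satisfies
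$$\sum_{e\in f}Y(e,A^*)\ge J\Big(\sum_{e\in f}\mathbf v_e\Big)-W.$$

If $\sum_{e\in f}\eta_e\ge2\ell$, the right side is nonpositive by Lemma A.1(b).

Otherwise, the intervals of the frame have total length at most $5\ell$, so they lie in $U_{a_f}$. If $\eta_e<2B$, then $|I_e|\le5B$, and so $Y(e,A^*)\ge J(\mathbf v_e)-1$. If $\eta_e\ge2B$, the same inequality follows from Lemma A.1(b). Subadditivity now proves the claim.

Summing over frames and using subadditivity again gives
$$Z(A^*)\ge\Lambda-(q+1)nW\ge\Lambda-\varepsilon T.\tag{3}$$

**Step 2: the labels divide every score evenly.** Let $\mu$ be the distribution of a label. Consider the event that, for all alignments $A$ and all $P\subseteq\{0,\dots,n\}$,
$$\Big|\sum_{\sigma(e)\in P}Z(e,A)-\mu(P)Z(A)\Big|\le\varepsilon\tau T.\tag{4}$$
For one pair $(A,P)$, Hoeffding's inequality bounds the failure probability by
$$2\exp\Big(-\frac{2\varepsilon^2\tau^2T^2}{25B^2nW}\Big)\le2e^{-6n}.$$
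There are $\binom{3n-1}{n}\le2^{3n}$ alignments and $2^{n+1}$ sets. Thus (4) fails with probability at most $2^{4n+2}e^{-6n}\le2^{-2n}$.

Fix a value of $\sigma$ satisfying (4). This also fixes $\hat A$, which maximizes $\sum_{\sigma(e)=0}Z(e,A)$. Applying (4) with $P=\{0\}$ to both $\hat A$ and $A^*$ gives
$$Z(\hat A)\ge Z(A^*)-2\varepsilon T\ge\Lambda-3\varepsilon T.\tag{5}$$

**Step 3: few segments are wrong.** If extraction fails, some set $P\subseteq\{1,\dots,n\}$ of $t=\lfloor\tau n\rfloor+1$ segments is entirely wrong. Fix such a set. By (4), (5), $t/n>\tau$ and $\tau\Lambda\le\varepsilon T$,
$$Z_P:=\sum_{\sigma(e)\in P}Z(e,\hat A)\ge\frac tn(1-\tau)(\Lambda-3\varepsilon T)-\varepsilon\tau T\ge\frac tn(\Lambda-5\varepsilon T).$$

If every segment in $P$ is wrong, there are values $j_p\ne E[p]$ for $p\in P$ such that
$$\sum_{\sigma(e)\in P}X(e,j_{\sigma(e)},\hat A)\ge\sum_{\sigma(e)\in P}Y(e,\hat A).\tag{6}$$
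For fixed $(j_p)$, the terms on the left use independent unused colorings. Each term is a maximum over at most $31\ell B$ intervals. By Lemma A.1(c), each satisfies
$$\mathbb E\,2^X\le31\ell B\cdot e^{5/32}(5B+1)^2\le2^q.$$
Markov's inequality therefore bounds the probability of (6) by $2^{-Z_P}$.

There are at most $2^{mt}$ choices of $(j_p)$, and
$$mn\le\frac b{1-\varepsilon}+n\le b+3\varepsilon T.$$
Hence $P$ is entirely wrong with probability at most
$$2^{(t/n)(b+8\varepsilon T-\Lambda)}\le2^{-\varepsilon\tau T}\le2^{-75n}.$$
After a union bound over $P$, the total error is at most $2^{-2n}+2^{-74n}\le2^{-n}$.

**Step 4: running time.** The values $\lfloor J\rfloor$ come from a table depending only on $\varepsilon$. Let $\phi_f(a)$ be the total pilot score of frame $f$ in window $U_a$. Computing all $2n^2$ of these values takes $\mathrm{poly}(\ell)\,n^2$ operations.

The recursion $\Phi_f(a)=\phi_f(a)+\max_{a'\le a}\Phi_{f-1}(a')$, with $\Phi_0=0$, then finds $\hat A$ in $O(n^2)$ operations. Extraction Step II takes $2^m\mathrm{poly}(\ell)\,n$ operations, and Step III takes $O(mn^2)$. Since $m,\ell\le\mathrm{poly}(1/\varepsilon)$, the time bound follows. ∎

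**Remark (milder edits).** Steps 2 and 3 use the edits only through (3). Suppose $S'$ has fewer than $2T$ positions and can be cut into consecutive intervals $I_e$ of length at most $5B$. Let their patterns have $g'$ green and $r'$ red entries in total. By Lemma A.1(a) and (1),
$$\sum_e\mathrm{sc}(I_e,\chi_e)\ge\Lambda':=-\log\Pr[\mathrm{Bin}(g'+r',\tfrac12)\le r'].$$
The alignment of Step 1 then gives (3), and hence the theorem, with $\min\{T,\Lambda'\}$ in place of $\Lambda$. So under milder edits, such as random ones, the extractor also achieves the payload indicated by the green count of the edited text.

## Appendix B. Proof of Optimality Theorem 4.3

**Proof sketch.** We use a sphere-packing argument. The attacker samples a color pattern from the event defining $\Lambda_h$, and then a random text $S'$ with that pattern. It works backwards to find a suitable $S$. No text is very likely under any message, so no extractor can distinguish many messages.

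Write $\Lambda=\Lambda_h(g,r,\eta)$ and $\beta=(1-2B/|V|)^{-T}$. Since $|V|\ge32B$, we have $\beta\le2^{4TB/|V|}$.

We will construct $S'$ with between $T-\eta$ and $T$ positions such that, for every key, every $K$ and every string $s$ of $|s|$ tokens,
$$\Pr[S'=s\mid\text{key},K]\le\beta\,2^\Lambda\,|V|^{-|s|}.\tag{7}$$
This suffices. Fix the key and any randomness of the extractor. The success probability is
$$2^{-b}\sum_s\Pr[S'=s\mid\text{key},\ K=\mathsf{Extraction}(s)]\le(\eta+1)\,\beta\,2^{\Lambda-b}.$$

### B.1 Arbitrary green-list schemes

Draw $z$ uniformly among the patterns of length $T$ with at most $r+\eta$ reds. Each has probability $2^{\Lambda-T}$.

Build $S$ and $S'$ from left to right. At step $i$, the prefix of $S$ determines the green list. Draw $S'_i$ uniformly among the tokens of color $z_i$ that differ from the preceding $B$ tokens of $S$.

If $z_i$ is green, or is one of the first $r$ reds, set $S_i=S'_i$. Otherwise let $S_i$ be the first green token, in a fixed order, that differs from those $B$ tokens. The resulting $S$ has all the required properties.

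Given the key and $K$, the text $S'$ determines $z_i$ and $S_i$ by induction on $i$. Thus at most one pattern can produce a given string $s$, and
$$\Pr[S'=s\mid\text{key},K]\le2^{\Lambda-T}(|V|/2-B)^{-T}.$$
This is (7).

### B.2 Previous-token schemes

**Choosing the pattern.** Put $G=g-2\eta$. Draw $L_1,\dots,L_G$ conditioned on the event defining $\Lambda_2$. Let $z$ consist of $L_1$ reds, a green, $L_2$ reds, a green, and so on, ending at the $G$-th green. A pattern of length $M$ that can arise has probability $2^{\Lambda-M}$.

Split each red run into pairs, followed by at most one single entry. If there are $d$ pairs and $o$ singles in total, then
$$o+2d\le r+2\eta,\qquad o+d\le r+\eta.$$
Call the first $o_0=\min\{o,r\}$ singles and the first $d_0=\min\{d,\lfloor(r-o_0)/2\rfloor\}$ pairs *natural*. The remaining singles and pairs will be created by edits. The unused budgets are
$$r^*=r-o_0-2d_0,\qquad \eta^*=\eta-(o-o_0)-(d-d_0).$$

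Clearly $r^*\ge0$. If $o\ge r$, then $\eta^*=r+\eta-o-d\ge0$. If $o<r$, then $o_0=o$ and $d-\eta\le\lfloor(r-o)/2\rfloor$, so again $\eta^*\ge0$. Direct substitution gives
$$M+(o-o_0)+2\eta^*+r^*=T.\tag{8}$$

**Constructing $S'$.** Let $o_i$ be the number of maximal red runs of odd length in the prefix $z_1\cdots z_{i-1}$, and put
$$\pi_i=i+\max\{0,o_i-r\}.$$
This index depends only on the earlier colors. We have $o_i\le o+1$ for $i<M$, and $o_M=o$. Hence $\pi_i\le M+(o-o_0)\le T$.

Draw $S'_0$ uniformly. For $1\le i\le M$, draw $S'_i$ uniformly among the tokens that have color $z_i$ under $\Gamma_{K,\pi_i,S'_{i-1}}$ and differ from the preceding $B$ tokens. Then append $\eta^*+r^*$ tokens, each uniform among those differing from the preceding $B$. By (8), the number $T'$ of positions lies in $[T-\eta,T]$.

Given the key and $K$, the text $S'$ determines $\pi_i$ and $z_i$ by induction, up to the $G$-th green. So at most one pattern can produce a given string $s$, and
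$$\Pr[S'=s\mid\text{key},K]\le2^{\Lambda-M}\,|V|^{-1}(|V|/2-B)^{-M}(|V|-B)^{-(T'-M)}.$$
This implies (7).

**Finding green intermediate tokens.** Fix $K$, a position $i<T$, and tokens $u,u'$. Condition on $\Gamma_{K,i,u}$. The events $u'\in\Gamma_{K,i+1,v}$, for $v\in\Gamma_{K,i,u}\setminus\{u\}$, are independent and fair. There are at least $|V|/4$ of them.

By Hoeffding's inequality, more than $|V|/16\ge2B$ of these events occur, except with probability $e^{-|V|/32}$. Outside an event of probability $T|V|^2e^{-|V|/32}$, this holds for all $(i,u,u')$. Assume that it does.

**Constructing $S$.** Modify $S'$ as follows.

- Replace the middle token of each non-natural pair.
- Insert a token inside the bigram of each non-natural single.
- Insert a token inside each of the first $\eta^*$ appended bigrams.

These are $\eta$ edits, and the result has $T$ positions by (8).

Each new token lies between two retained tokens. Choose the new tokens one at a time, making both adjacent bigrams green and avoiding the at most $2B$ tokens within distance $B$. The count of intermediate tokens above shows that this is possible. Retained tokens are no closer in $S$ than in $S'$, so no token repeats within distance $B$.

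Finally, consider a green entry $z_i$. Its bigram is unchanged, and exactly $\max\{0,o_i-r\}$ tokens are inserted before it. It therefore occupies position $\pi_i$ of $S$, where it is green. The new tokens supply $2\eta$ further green positions. Thus $S$ has at least $G+2\eta=g$ green positions, and at most $r$ red ones. ∎
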